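# Approximating Three-Dimensional Potential Heuristics for Reversible Planning Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A potential heuristic adds up the weights of the features that hold in a state. Its *dimension* is the largest number of state variables in a feature. For tasks in transition normal form, the admissible and consistent potential heuristics are known to have a compact linear description in dimension two and under a treewidth restriction. In dimension three, testing consistency is coNP-complete.

We give a compact semidefinite program for dimension three. Its solutions are admissible and consistent, and they include all such heuristics of dimension two. If every transition can be undone for at most $\rho$ times its cost, they also include all those of dimension three, divided by a factor that depends only on $\rho$ and the domain size. For Boolean variables and $\rho=1$, this factor is the symmetric Grothendieck constant, which is below $2.31$.

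Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the factor is optimal for every domain size and every integer $\rho\ge1$, among polynomial-time admissible heuristics of any form. Every constant factor is NP-hard to achieve without reversibility, and also in dimension four. Finally, we extend the treewidth result and show that no compact linear description gives a constant factor.

## Introduction

Potential heuristics (Pommerening et al. 2015) turn the design of a heuristic into an optimization problem over feature weights. This requires a tractable description of the weights that make the heuristic admissible and consistent.

Pommerening, Helmert, and Bonet (2017) give such a description, as a linear program (LP), for features with at most two variables. They extend it to larger features whose *context-dependency graphs* have bounded treewidth. They also prove that testing consistency is coNP-complete in dimension three. This leaves open whether the best three-dimensional heuristic can be approximated, or even matched by an efficient heuristic of another kind.

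Later work has studied the features needed for perfect heuristics (Corrêa and Pommerening 2019), compiled selected conjunctions into the task (Fišer and Steinmetz 2024), and weakened the consistency constraints (Lauer and Fišer 2025). To our knowledge, no approximation guarantee for unrestricted features of dimension three is known.

In this paper we provide one for *$\rho$-reversible* tasks in transition normal form, where each transition can be undone for at most $\rho$ times its cost. With domains of size at most $d$, a semidefinite program (SDP) achieves the factor

$$\alpha(d,\rho)=1+\frac{(K_d-1)(1+\rho)}{2},$$

where $K_d$ is a Grothendieck-type constant with $1.67<K_2<2.31$ and $K_d\le 19d$. The factor does not depend on the number of variables or on any treewidth. Under the Unique Games Conjecture and for integer $\rho\ge1$, we show that every smaller factor is NP-hard to achieve with any admissible heuristic. We then rule out constant factors for irreversible tasks and for dimension four, unless $\mathrm P=\mathrm{NP}$. For higher dimensions, we show that approximation on reversible tasks only needs bounded treewidth for a subgraph of each context-dependency graph. Finally, we prove unconditionally that no compact LP can replace the SDP.

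Our use of Grothendieck's inequality for approximation follows Alon and Naor (2006), in the symmetric form of Friedland and Lim (2020). The lower bounds build on Håstad (2001), Raghavendra (2008), and Kothari, Meka, and Raghavendra (2017).

## Background

All tasks in this paper are $\mathrm{SAS}^+$ tasks in transition normal form (TNF) (Pommerening and Helmert 2015). A task $\Pi$ has $n$ variables with domains of size at most $d$, where $d\ge2$. A *fact* assigns a value to one variable, and a *state* assigns values to all of them. The task has an initial state $s_{\mathrm I}$, a single goal state $s_\star$, and a set $\mathcal O$ of operators. An operator $o$ has a non-negative integer cost and two assignments $\mathit{pre}(o)$ and $\mathit{eff}(o)$ to the same variables $\mathit{vars}(o)$. Each assignment $x$ to the other variables gives a transition from $\mathit{pre}(o)\cup x$ to $\mathit{eff}(o)\cup x$. We write $h^*(s)$ for the cheapest cost of a path from $s$ to $s_\star$.

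A *feature* is a possibly empty conjunction of facts over distinct variables. Weights $w$ for a feature set $\mathcal F$ define the potential heuristic $\varphi(s)=\sum_{f\in\mathcal F}w(f)[s\models f]$. Its decrease under $o$ is

$$\Delta_o(x)=\varphi(\mathit{pre}(o)\cup x)-\varphi(\mathit{eff}(o)\cup x).$$

The heuristic is admissible and consistent iff

$$\varphi(s_\star)\le0\qquad\text{and}\qquad\Delta_o(x)\le\mathit{cost}(o)\ \text{ for all }o,x.\tag{1}$$

Let $P$ be the polyhedron of weights that satisfy (1), and let $h_{\mathcal F}(s)$ be the supremum of $\varphi(s)$ over $P$. We write $h_k$ if $\mathcal F$ consists of all features with at most $k$ facts.

A function of finite-domain variables has *degree* at most $r$ if it is a linear combination of indicators of conjunctions with at most $r$ facts. It is *quadratic* if it has degree at most 2. Features that avoid $\mathit{vars}(o)$ cancel in $\Delta_o$, so in dimension $k$ the function $\Delta_o$ has degree at most $k-1$. We write $\|f\|=\max_x|f(x)|$.

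Fix a *default* value for each variable. A *monomial* is the indicator of a conjunction of non-default facts over distinct variables. The monomials form a basis of all functions, and those with at most $r$ facts span the functions of degree at most $r$.

**Definition 1.** A task is *$\rho$-reversible* if for every transition from $s$ to $s'$ with operator $o$, there is a path from $s'$ to $s$ of cost at most $\rho\cdot\mathit{cost}(o)$.

Summing the consistency constraints along the return path shows that every $w\in P$ then satisfies

$$-\rho\cdot\mathit{cost}(o)\le\Delta_o\le\mathit{cost}(o).\tag{2}$$

If every operator has an inverse of equal cost, as in sliding-tile puzzles, the task is 1-reversible. The definition refers to the TNF task, and the general transformation into TNF does not preserve reversibility.

## Three-Dimensional Potential Heuristics

In dimension three, consistency says that the quadratic functions $\mathit{cost}(o)-\Delta_o$ are non-negative. We replace non-negativity by a certificate and bound the resulting loss. We then show that this loss is unavoidable.

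### Certificates for Quadratic Functions

Let $\xi(x)$ be the vector of all monomials with at most one fact, including the constant 1. Let $\mathcal C$ be the convex cone of functions of the form

$$f(x)=\sum_{|S|\le2}t_S(x|_S)+\xi(x)^{\mathsf T}X\xi(x),\tag{3}$$

where $S$ ranges over sets of variables, each $t_S$ is a table of non-negative numbers, and $X$ is positive semidefinite. This is the dual form of the basic SDP for constraint satisfaction (Raghavendra 2008).

Every function in $\mathcal C$ is non-negative. Every non-negative function of degree at most 1 lies in $\mathcal C$: subtract from the contribution of each variable its minimum, and put the remaining constant into $t_\emptyset$.

A *pseudo-expectation* is a linear functional $L$ on the quadratic functions with $L(1)=1$ and $L\ge0$ on $\mathcal C$. In particular, $(f,g)\mapsto L(fg)$ is positive semidefinite on functions of degree at most 1.

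**Definition 2.** $K_d$ is the supremum of $L(q)$ over all finite sets of variables with domain size at most $d$, all pseudo-expectations $L$, and all quadratic $q$ with $\|q\|\le1$.

We compare $K_d$ with the *symmetric Grothendieck constant* $K_{\mathrm{sym}}$ (Friedland and Lim 2020). This is the least number such that

$$\Big|\sum_{i,j}a_{ij}\langle u_i,u_j\rangle\Big|\le K_{\mathrm{sym}}\max_{y_i\in\{\pm1\}}\Big|\sum_{i,j}a_{ij}y_iy_j\Big|\tag{4}$$

for all real symmetric matrices $(a_{ij})$ and unit vectors $u_i$. Bipartite matrices show that it is at least the real Grothendieck constant, which exceeds $1.67$.

It is also known that $K_{\mathrm{sym}}\le\sinh(\pi/2)<2.31$. Indeed, rounding with a random hyperplane shows that the matrix $Z_{ij}=\frac2\pi\arcsin\langle u_i,u_j\rangle$ is an average of sign matrices $yy^{\mathsf T}$. So are its entrywise powers, and the bound follows from the power series of $\sin(\pi Z_{ij}/2)$.

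**Proposition 1.** *$K_2=K_{\mathrm{sym}}$, and $K_d\le19d$ for all $d\ge2$.*

**Proof:** Encode Boolean variables as signs $y_i$ and put $y_0=1$. A quadratic $q$ has the form $\sum_{i,j\ge0}a_{ij}y_iy_j$. Negating all signs preserves this sum, so the maximum in (4) is $\|q\|$. The matrix $L(y_iy_j)$ is a Gram matrix of unit vectors, so $K_2\le K_{\mathrm{sym}}$.

Conversely, given unit vectors $u_i$ for $i\ge1$, set $L(1)=1$, $L(y_i)=0$ and $L(y_iy_j)=\langle u_i,u_j\rangle$. This functional is non-negative on squares of functions of degree at most 1. It gives conjunctions of two facts the values $(1\pm\langle u_i,u_j\rangle)/4\ge0$. It is thus a pseudo-expectation, and $K_2\ge K_{\mathrm{sym}}$.

For general $d$, let $\|q\|\le1$. Replace the indicator $\xi_i$ of each non-default fact in the monomial expansion of $q$ by a real number $p_i$. This gives a polynomial $\bar q(p)=\ell(p)+B(p)$, with $\ell$ affine and $B$ a quadratic form. Let $|p|$ be the largest sum of $|p_i|$ over the facts of one variable.

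If $p\ge0$ and $|p|\le1$, then $\bar q(p)$ is the average of $q$ under a product distribution, so it lies in $[-1,1]$. For a vector $a$ with positive and negative parts $a^+$ and $a^-$,

$$B(a)=2\bar q(a^+)+2\bar q(a^-)-4\bar q\big((a^++a^-)/2\big).$$

Hence $|B(a)|\le8$ if $|a|\le1$, and $|B(a)|\le8|a|^2$ in general.

Now put $p_i=L(\xi_i)$. Then $p\ge0$ and $|p|\le1$, so $\ell(p)=\bar q(p)-B(p)\le9$. Since $\xi_i^2=\xi_i$, there are unit vectors with $L(\xi_i\xi_j)=\sqrt{p_ip_j}\langle u_i,u_j\rangle$. For any signs $y_i$, the vector $a_i=y_i\sqrt{p_i}$ has $|a|^2\le d-1$ by Cauchy–Schwarz. Inequality (4) gives $L(q)\le9+8(d-1)K_{\mathrm{sym}}\le19d$. $\square$

Bounds linear in $d$ are familiar from Bell inequalities (Junge and Palazuelos 2011). We do not optimize this one, because our matching bounds are stated in terms of $K_d$ itself.

**Proposition 2.** *Every quadratic $q$ satisfies $K_d\|q\|-q\in\mathcal C$. In every representation (3), all entries of the tables and of $X$ have absolute value at most $4\|f\|$.*

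**Proof:** Each summand in (3) lies between $0$ and $\|f\|$. Every standard unit vector is a vector $\xi(x)$ or a difference of two such vectors. Hence the diagonal entries of $X$, and thus all its entries, are bounded by $4\|f\|$. By compactness, $\mathcal C$ is closed.

If $f=K_d\|q\|-q$ is not in $\mathcal C$, some linear functional $L$ is non-negative on $\mathcal C$ and has $L(f)<0$. Adding a small multiple of the uniform average preserves both properties and ensures $L(1)>0$. After normalization, $L$ contradicts Definition 2. $\square$

### Constraints on the Weights

For features with at most three facts, we replace (1) by

$$\varphi(s_\star)\le0\qquad\text{and}\qquad\mathit{cost}(o)-\Delta_o\in\mathcal C\ \text{ for all }o.\tag{5}$$

Comparing coefficients of monomials in (3) gives $O(n^2d^2)$ equations per operator. They are linear in the weights, the tables and the matrix, so (5) is an SDP. Let $P^{\mathrm{sdp}}$ be its solution set, projected to $w$. Clearly $P^{\mathrm{sdp}}\subseteq P$.

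For the other direction, we measure how far each $\Delta_o$ is from degree 1.

**Definition 3.** A weight function $w\in P$ has *spread* at most $\sigma\ge0$ if for every operator $o$ there is a function $g_o$ of degree at most 1 with

$$g_o-\sigma\cdot\mathit{cost}(o)\le\Delta_o\le g_o\le\mathit{cost}(o).$$

Two-dimensional heuristics have spread 0, with $g_o=\Delta_o$. On a $\rho$-reversible task, every $w\in P$ has spread at most $1+\rho$, by (2) with $g_o=\mathit{cost}(o)$.

Let $w$ have spread at most $\sigma$, fix $o$, and write $c=\mathit{cost}(o)$. The quadratic function $f=\Delta_o-g_o+\sigma c/2$ has $\|f\|\le\sigma c/2$. For $\alpha=1+(K_d-1)\sigma/2$ we get

$$\alpha c-\Delta_o=(c-g_o)+(K_d\sigma c/2-f).$$

The first summand is non-negative and has degree at most 1, so it lies in $\mathcal C$. The second lies in $\mathcal C$ by Proposition 2. Dividing by $\alpha$ shows that $w/\alpha$ satisfies (5).

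**Theorem 1.** *Let $\Pi$ be a task in TNF and $\mathcal F$ a set of features with at most three facts. The SDP (5) has $O(|\mathcal O|n^2d^2)$ linear constraints and one semidefinite matrix of order at most $nd$ per operator. It has the following properties.*

1. *$P^{\mathrm{sdp}}\subseteq P$.*
2. *If $w\in P$ has spread at most $\sigma$, then $w/(1+(K_d-1)\sigma/2)\in P^{\mathrm{sdp}}$. In particular, $P^{\mathrm{sdp}}$ contains all two-dimensional members of $P$.*
3. *If $\Pi$ is $\rho$-reversible, then $P/\alpha(d,\rho)\subseteq P^{\mathrm{sdp}}$.*

SDPs can only be solved approximately, so we check that admissibility can be kept exactly.

**Corollary 1.** *Fix $0<\varepsilon<1$. Given $\rho$, a $\rho$-reversible task, a state $s$, and a set $\mathcal F$ of features with at most three facts that includes the empty feature, one can in polynomial time either establish $h_{\mathcal F}(s)=\infty$ or compute rational weights $w\in P$ with*

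$$\varphi(s)\ge(1-\varepsilon)\,h_{\mathcal F}(s)/\alpha(d,\rho).$$

**Proof:** Let $W$ be the linear space of weights with $\varphi(s_\star)=0$ and with $\Delta_o=0$ for all zero-cost operators. By (2), and since constants can be added to $\varphi$, it suffices to optimize over $P\cap W$. Also by (2), the recession directions of this polyhedron are the $w\in W$ with $\Delta_o=0$ for all $o$. Gaussian elimination therefore decides whether $h_{\mathcal F}(s)=\infty$.

Suppose the value is finite. Each constraint of $P\cap W$ has polynomial encoding length. Standard LP bounds give a number $\Lambda\ge1$ of polynomial length such that the value is 0 or at least $1/\Lambda$, and some optimal $w^*$ has all weights in $[-\Lambda,\Lambda]$.

Maximize $\varphi(s)$ over the $w\in W$ in this box, subject to (5) for the operators of positive cost. The weights $w^*/\alpha(d,\rho)$ are feasible, and Proposition 2 bounds all auxiliary variables.

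For a strictly feasible point, put $\kappa=1/(2(n+1)^2)$, $w=0$ and $X=\kappa I$. Set $t_S=\kappa$ for $|S|=2$ and $t_{\{V\}}=\kappa(1+[V\text{ has its default value}])$. These summands of (3) add up to a constant of at most $1/2$, and $t_\emptyset\ge1/2$ supplies the rest of the cost. Within the solution space of the equations, the ball of radius $\kappa$ around this point is feasible.

Given such inner and outer bounds, the ellipsoid method finds an exactly feasible rational point within $\delta$ of the optimum, in time polynomial in the input length and $\log(1/\delta)$ (Grötschel, Lovász, and Schrijver 1988; de Klerk and Vallentin 2016). Since $\alpha(d,\rho)\le19d(1+\rho)$, it suffices to take $\delta\le\varepsilon/(19d(1+\rho)\Lambda)$. We return $w=0$ if the value found is negative. $\square$

### Optimality of the Factor

We say that an algorithm *$\beta$-approximates dimension $k$*, for $\beta\ge1$, if it computes a value $h$ with

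$$h_k(s_{\mathrm I})/\beta\le h\le h^*(s_{\mathrm I}).$$

The value need not come from a potential heuristic. A hardness proof must therefore separate tasks with a strong potential heuristic from tasks with a cheap plan.

We reduce from the problem $\mathrm{Gap}(r,d,\gamma)$, where $\gamma>1$. Its input is a function

$$q(x)=\sum_{j=1}^m a_j[x\models f_j]$$

over variables with domain size at most $d$, and an integer $1\le b\le m$. Each $a_j$ is $\pm1$, each $f_j$ has at most $r$ facts, and terms may repeat. The problem is to distinguish $\|q\|\le b$ from $\max q\ge\gamma b$.

**From Functions to Tasks.** For integers $\rho,N\ge1$, put $T=2bN$ and $M=(1+\rho)m$. The *pump task* has the variables of $q$, Boolean switches $U_1,\dots,U_m$, and a counter $y$. The counter is stored in binary with an offset, using the fewest Boolean variables whose range covers $[-M,T+M]$. There are four kinds of operators, and each operator has an inverse.

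| Operator | Action | Cost | Cost of inverse |
|---|---|---|---|
| set | if all switches are 0, change one variable of $q$ | 0 | 0 |
| switch $j$ | change $U_j$ from 0 to 1 and add $(1+\rho)a_j[x\models f_j]$ to $y$ | 0 | 0 |
| reset | change all switches from 1 to 0 and subtract $(\rho-1)b$ from $y$ | 1 | $\rho$ |
| step | add 1 to $y$ | 1 | 1 |

The last three kinds have one copy for each counter value whose result is in range. Switch $j$ also has one copy for each assignment to the variables of $f_j$. Initially, $x$ has its default values, all switches are 0, and $y=0$. The goal state differs only in $y=T$. The task is in TNF and is $\rho$-reversible. For fixed $r$, $d$ and $\rho$, its size is polynomial in $N$ and the size of $q$.

Define the *level* of a state as

$$\mathit{lev}=y-(1+\rho)\sum_j a_jU_j[x\models f_j].$$

Set and switch operators preserve the level. A step increases it by 1, and a reset increases it by

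$$\Gamma(x)=(1+\rho)q(x)-(\rho-1)b.$$

If $\|q\|\le b$, then $-2\rho b\le\Gamma\le2b$. The function $\varphi=(T-\mathit{lev})/(2b)$ therefore drops by at most 1 under a reset and by at most $\rho$ under its inverse. Under a step or its inverse, it changes by $1/(2b)$. It is thus consistent, has dimension at most $r+1$, and vanishes in the goal state. Hence $h_{r+1}(s_{\mathrm I})\ge N$.

Suppose instead that $q(x^*)\ge\gamma b$, and put $\lambda=1+(\gamma-1)(1+\rho)/2$. Then $2b\lambda\le\Gamma(x^*)\le M$. Set the variables to $x^*$ and perform $\lfloor T/\Gamma(x^*)\rfloor$ rounds, each of which turns on all switches and resets them. Then restore $x$ and finish with fewer than $M$ steps. The counter stays in range, so $h^*(s_{\mathrm I})\le N/\lambda+M$.

For a constant $\beta<\lambda$, choose $N=O(M)$ with $N/\beta>N/\lambda+M$. Any $\beta$-approximation then separates the two cases.

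**Proposition 3.** *Let $\rho\ge1$ be an integer and $\beta<1+(\gamma-1)(1+\rho)/2$. Then $\mathrm{Gap}(r,d,\gamma)$ reduces in polynomial time to $\beta$-approximating dimension $r+1$ on $\rho$-reversible tasks with domain size at most $d$.*

**Hard Quadratic Functions.** A *unique game* is a bipartite graph with a permutation $\pi_{uv}$ of $\{1,\dots,R\}$ on each edge. A labeling $\ell$ satisfies the edge if $\ell(u)=\pi_{uv}(\ell(v))$. The Unique Games Conjecture (Khot 2002) states that for every $\eta>0$ there is an $R$ for which it is NP-hard to tell whether the largest satisfiable fraction of edges is at least $1-\eta$ or at most $\eta$. All left vertices $u$ may be assumed to have the same degree (Khot and Regev 2008). A recent preprint presents a proof of the conjecture (OpenAI 2026). We keep it as an explicit assumption.

We also need the invariance principle. Let $(\Omega,\mu)$ be a finite probability space with full support and an orthonormal basis $1,\chi_1,\chi_2,\dots$ of its functions. Expand $F:\Omega^R\to[0,1]$ in the product basis. The *$D$-influence* of coordinate $t$ is the sum of the squared coefficients of the products that involve $t$ and at most $D$ coordinates in total. It is convex in $F$ and at most 1, and the $D$-influences sum to at most $D$. Let $F^\varepsilon(z)$ be the expectation of $F$ after each coordinate of $z$ is independently resampled from $\mu$ with probability $\varepsilon$.

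Mossel, O'Donnell, and Oleszkiewicz (2010) show that for every $\mu$ and $0<\varepsilon<1$ there are $D$ and $\delta>0$, independent of $R$, with the following property. Suppose that all $D$-influences of $F$ are at most $\delta$. Obtain $\tilde F$ from the expansion of $F^\varepsilon$ by replacing the $\chi_a(z_t)$ with independent standard Gaussians. Then

$$\mathbb E\big[\operatorname{dist}(\tilde F,[0,1])^2\big]\le\varepsilon^2.\tag{6}$$

The next reduction is that of Raghavendra (2008); see also Raghavendra and Steurer (2009). We give the proof because the pump task needs the resulting function to be bounded on both sides.

**Proposition 4.** *Under the Unique Games Conjecture, $\mathrm{Gap}(2,d,\gamma)$ is NP-hard for $1<\gamma<K_d$.*

**Proof:** Fix a quadratic $q$ on $\nu\ge2$ variables and a pseudo-expectation $L$ with $\|q\|\le1$ and $L(q)>\gamma$. Constants in $O(\cdot)$ depend only on $q$.

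Write $q=\sum_{i<j}q_{ij}(x_i,x_j)$. Identify each value $a$ with a unit vector $e_a$ and extend the $q_{ij}$ bilinearly. The values of $L$ on conjunctions define distributions $\mu_{ij}$ with marginals $\mu_i$. Let $\Omega_i$ be the support of $\mu_i$. Fix a small $\varepsilon$, and take $D$ and $\delta$ that work in (6) for all $\mu_i$.

Given a unique game, create a variable $A_{v,i}(z)$ with the domain of $x_i$ for each right vertex $v$, each $i$, and each $z\in\Omega_i^R$. With $(z\circ\pi)_t=z_{\pi(t)}$ and $v$ a random neighbor of $u$, define

$$F_{u,i}(z)=\mathbb E_v\,e_{A_{v,i}(z\circ\pi_{uv})},\qquad 
Q_u=\sum_{i<j}\mathbb E_{(z,z')\sim\mu_{ij}^R}\,q_{ij}\big(F^\varepsilon_{u,i}(z),F^\varepsilon_{u,j}(z')\big).$$

The function $Q=\mathbb E_uQ_u$ is quadratic in the new variables, and $|Q_u|=O(1)$. By bilinearity, $Q$ is an average over $u$ and two independent neighbors $v,v'$.

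Suppose a labeling $\ell$ satisfies a $1-\eta$ fraction of the edges. Set $A_{v,i}(z)=z_{\ell(v)}$. With probability at least $1-2\eta-2\varepsilon$, both edges are satisfied and coordinate $\ell(u)$ is resampled in neither $z$ nor $z'$. Conditioned on this, the term for $i,j$ has expectation $L(q_{ij})$. Thus $\max Q\ge L(q)-O(\varepsilon+\eta)$.

Suppose now that no labeling satisfies more than an $\eta$ fraction, and fix any assignment $A$. Call $u$ *bad* if some component of some $F_{u,i}$ has a coordinate $t$ with $D$-influence above $\delta$, and label such a $u$ with $t$. For each $v$, list the coordinates with $D$-influence at least $\delta/2$ in one of the functions $[A_{v,i}=a]$. The list has at most $2\nu dD/\delta$ entries.

By convexity, at least a $\delta/2$ fraction of the neighbors of a bad $u$ list $\pi_{uv}^{-1}(t)$. Choosing labels at random from the lists satisfies an expected fraction of at least $\delta^2/(4\nu dD)$ of the edges at $u$. For $\eta\le\varepsilon\delta^2/(4\nu dD)$, at most an $\varepsilon$ fraction of the left vertices can therefore be bad.

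Consider a vertex $u$ that is not bad. Let $\chi_{i,a}$ be the non-constant basis functions for $\mu_i$, extended by zero outside $\Omega_i$. The matrix $L(\chi_{i,a}\chi_{j,a'})$ is positive semidefinite with identity blocks on its diagonal. Draw $R$ independent centered Gaussian vectors with this covariance matrix, and substitute them into the expansions of the $F^\varepsilon_{u,i}$ to obtain vectors $\tilde F_i$.

The expected product of two basis products factorizes over the $R$ coordinates. Each factor is $0$, $1$ or $L(\chi_{i,a}\chi_{j,a'})$, and it is the same under $\mu_{ij}$ as under the Gaussians. Hence

$$Q_u=\mathbb E\sum_{i<j}q_{ij}(\tilde F_i,\tilde F_j).$$

The components of $\tilde F_i$ sum to 1 because the substitution is linear. Let $p_i$ be the probability vector obtained by normalizing the positive part of $\tilde F_i$. The $\ell_1$-distance between them is twice the mass of the negative part, so its second moment is $O(\varepsilon^2)$ by (6). All components of $\tilde F_i$ and $p_i$ have second moment at most 1. By Cauchy–Schwarz, replacing each $\tilde F_i$ with $p_i$ changes $Q_u$ by $O(\varepsilon)$.

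The sum $\sum_{i<j}q_{ij}(p_i,p_j)$ is an average of values of $q$, so it lies in $[-1,1]$. Including the bad vertices, we obtain $\|Q\|\le1+O(\varepsilon)$.

For small $\varepsilon$ and $\eta$, the ratio between the two cases exceeds $\gamma$. Finally, $Q$ is a uniform average, over the triples $(u,v,v')$, of one fixed finite linear combination of conjunctions. Round its coefficients to sufficiently close rationals, clear denominators, and repeat terms. This gives an instance of $\mathrm{Gap}(2,d,\gamma)$ of polynomial size. $\square$

Propositions 3 and 4, with $\gamma$ close to $K_d$, give a lower bound that matches Corollary 1.

**Theorem 2.** *Assume the Unique Games Conjecture. For all integers $d\ge2$ and $\rho\ge1$ and every $\beta<\alpha(d,\rho)$, it is NP-hard to $\beta$-approximate dimension three on $\rho$-reversible tasks with domain size at most $d$.*

**Irreversible Tasks.** Let $q$ count the edges of a graph cut by a Boolean assignment. Deciding whether $\max q>b$ is NP-hard. We modify the pump task as follows. Drop the factor $1+\rho$ from the switches and from the level. Let a reset subtract $b$, and remove its inverse. Put $T=1$, and give cost 0 to everything except steps that increase $y$.

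If $\max q\le b$, only these steps increase the level, so $1-\mathit{lev}$ is admissible and consistent. Otherwise, one round leaves the counter at 1 or more, and the goal is then reachable at no cost.

**Theorem 3.** *For TNF tasks with Boolean variables, it is NP-hard to distinguish $h_3(s_{\mathrm I})\ge1$ from $h^*(s_{\mathrm I})=0$. Approximating dimension three on general tasks is therefore NP-hard for every finite factor.*

## High-Dimensional Potential Heuristics

Beyond dimension three, reversibility alone no longer suffices. We prove this first and then combine the SDP with bucket elimination.

### Intractability

Consider systems of $e$ linear equations modulo 2, each with exactly three variables. For every $\varepsilon>0$, it is NP-hard to tell whether at least $(1-\varepsilon)e$ or at most $(1/2+\varepsilon)e$ equations can be satisfied (Håstad 2001).

Let $q$ be the number of satisfied equations minus the number of violated ones. It has degree at most 3, and flipping all variables negates it. The two cases thus give $\max q\ge(1-2\varepsilon)e$ and $\|q\|\le2\varepsilon e$. Repeating terms makes the threshold integral for rational $\varepsilon$. Hence $\mathrm{Gap}(3,2,\gamma)$ is NP-hard for every $\gamma$, and Proposition 3 applies with $\rho=1$.

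**Theorem 4.** *For every constant $\beta$, it is NP-hard to $\beta$-approximate dimension four, even on 1-reversible tasks with Boolean variables.*

### Parametrized Tractability

Let all features have at most $k\ge3$ facts. If a feature mentions a variable of $o$, call the set of its variables outside $\mathit{vars}(o)$ its *context*. The context-dependency graph of Pommerening, Helmert, and Bonet (2017) turns every context into a clique. We define the *reduced* graph by doing so only for contexts with at least three variables. In dimension three, it has no edges.

Let $G_o$ be any graph on the variables outside $\mathit{vars}(o)$ that contains the reduced graph, with an ordering of induced width at most $\omega$ (Dechter 2003). The *bag* of a variable consists of the variable and its at most $\omega$ earlier neighbors in the induced graph. These neighbors form a clique, and every clique lies in the bag of its last variable. Call a function *local* if it is a constant plus a sum of functions on bags. Let $\mathcal C_o$ be the cone obtained by adding to (3) one non-negative table per bag.

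Every non-negative local function $g$ lies in $\mathcal C_o$, by bucket elimination. Process the variables from last to first. Subtract from the function on the current bag its minimum over the current variable, which leaves a non-negative table. Add this minimum to the bag of the last earlier neighbor, or to the constant if there is none. Assigning values from first to last can make all the resulting tables vanish, so the final constant is $\min g\ge0$.

We now use $\mathcal C_o$ in (5). In Definition 3, we allow $g_o$ to be any local function of degree at most $r=k-1$. As before, let $c=\mathit{cost}(o)$ and $f=\Delta_o-g_o+\sigma c/2$, so that $\|f\|\le\sigma c/2$. Write $f=f_0+\dots+f_r$, where $f_j$ collects the monomials with $j$ facts. The part $q=f_0+f_1+f_2$ is quadratic. The rest $f-q$ is local, because each of its monomials comes from $g_o$ or from a context with at least three variables.

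To bound the two parts, fix $x$. Independently keep each variable with probability $t$, and otherwise reset it to its default. The expected value of $f$ is the polynomial $p(t)=\sum_jt^jf_j(x)$, so $|p|\le\|f\|$ on $[0,1]$. Markov's inequality for polynomials of degree at most $r$ gives $\max|p'|\le2r^2\max|p|$ on this interval. Applying it twice and evaluating at 0 yields $\|q\|\le(1+2r^2+2r^4)\|f\|$.

Both $\|q\|$ and $\|f-q\|$ are therefore at most $2k^4\|f\|\le k^4\sigma c$. For $\alpha=1+(K_d+1)k^4\sigma$, we have

$$\alpha c-\Delta_o=(c-g_o+\sigma c/2)+\big(k^4\sigma c-(f-q)\big)+(K_dk^4\sigma c-q).$$

The first two summands are non-negative and local. The third lies in $\mathcal C$ by Proposition 2. Any larger $\alpha$ also works, and $K_d+1\le20d$.

**Theorem 5.** *Let $\Pi$ be a task in TNF, let all features have at most $k\ge3$ facts, and let the graphs $G_o$ be as above. The resulting SDP has $O(|\mathcal O|(nd^{\omega+1}+n^2d^2))$ linear constraints and one semidefinite matrix of order at most $nd$ per operator. Its solutions satisfy $P^{\mathrm{sdp}}\subseteq P$. If $w\in P$ has spread at most $\sigma$, then $w/(1+20k^4d\sigma)\in P^{\mathrm{sdp}}$. In particular:*

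1. *If each $G_o$ contains all edges of the context-dependency graph, then $P^{\mathrm{sdp}}=P$.*
2. *If $\Pi$ is $\rho$-reversible, then $P/(1+20k^4d(1+\rho))\subseteq P^{\mathrm{sdp}}$.*

The first case, where $g_o=\Delta_o$, recovers the characterization of Pommerening, Helmert, and Bonet. The second only needs the reduced graphs to have small treewidth.

## Relation to Linear Programming

We compare Theorem 1 with two linear alternatives. The first is to select features of small treewidth and optimize them exactly.

Take the pump task with $\rho=1$ and $N=\nu\ge2$ for the function $q=\sum_{u\ne v}[x_u=1\wedge x_v=0]$ on $\nu$ Boolean variables, with $b=\max q$. We have seen that $h_3(s_{\mathrm I})\ge\nu$.

Let $\varphi$ be any admissible and consistent potential heuristic with $\varphi(s_{\mathrm I})>0$. For $0\le t\le T$, all states of level $t$ are mutually reachable at no cost, by turning off the switches and restoring $x$. So $\varphi$ has a common value $\Phi(t)$ on them. Since $T$ is even and $\Phi(0)>0\ge\Phi(T)$, some $t\in[2,T]$ has $\Phi(t-2)\ne\Phi(t)$.

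Let $j$ be the term for the pair $(u,v)$. Fix $y=t$, and set all remaining variables except $U_j$, $x_u$ and $x_v$ to 0. The restriction of $\varphi$ is

$$\Phi(t)+\big(\Phi(t-2)-\Phi(t)\big)\,U_j\,x_u(1-x_v).$$

It has degree exactly 3, so some feature mentions all three variables. A reset mentions $U_j$ but neither $x_u$ nor $x_v$. Its context-dependency graph therefore contains every edge $\{x_u,x_v\}$.

**Proposition 5.** *For every $\nu\ge2$, there is a 1-reversible Boolean task of size polynomial in $\nu$ on which (5) achieves an initial value of at least $\nu/2.31$. On this task, $h_{\mathcal F}(s_{\mathrm I})=0$ for every feature set, of any dimension, whose context-dependency graphs all have treewidth below $\nu-1$.*

The second alternative is to approximate $P$ by an arbitrary LP with auxiliary variables. We use Theorem 1.7 of Kothari, Meka, and Raghavendra (2017, arXiv version). For $f:\{\pm1\}^m\to\mathbb R_{\ge0}$, let $\deg_+(f)$ be the least $D$ such that $f$ is a sum of non-negative functions of at most $D$ variables each. The theorem provides constants $c_0,C_0>0$ and, for $\ell\ge C_0\log m$, a function $g:\{0,1\}^\ell\times\{0,1\}^\ell\to\{\pm1\}$ with the following property. If $\mathbb Ef=1$, then the matrix

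$$\big(f(g(a_1,b_1),\dots,g(a_m,b_m))\big)_{a,b}\tag{7}$$

has non-negative rank at least $2^{c_0\ell(\deg_+(f+1/m)-8\deg f)}$.

**Theorem 6.** *There is a constant $c>0$ such that for infinitely many $n$, some 1-reversible unit-cost task with $n$ Boolean variables has the following property. For the set of all features with at most three facts, every LP whose projection $P'$ to the weights satisfies $P/n^c\subseteq P'\subseteq P$ has at least $2^{n^c}$ inequalities.*

**Proof:** Let $N$ be a power of two, $H$ a Hadamard matrix of order $N$, and $m=2N$. The function $q(z,z')=z^{\mathsf T}Hz'/N^{3/2}$ on $m$ signs has $\|q\|\le1$. Put $f=1-q/N^{1/4}$, which is non-negative and has mean 1.

A non-negative function of $D$ signs has at most $D^2$ non-zero Fourier coefficients of degree 2, each bounded in absolute value by its mean. The absolute values of these coefficients of $f$ sum to $N^{1/4}$. Thus $D=\deg_+(f+1/m)$ satisfies $N^{1/4}\le2D^2$. With $\ell=\lceil C_0\log m\rceil$, the matrix (7) has non-negative rank $2^{\Omega(N^{1/8})}$.

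The task has a variable $V_0\in\{0,1\}$ and a sign variable $x_{i,e}$ for each $i\le m$ and $e\in\{0,1\}^\ell$, so $n=N^{O(1)}$. Its two operators flip $V_0$ in either direction, and its goal state has $V_0=0$. For each row $a$ of (7), the heuristic $V_0\cdot q(x_{1,a_1},\dots,x_{m,a_m})$ has weights $w_a\in P$.

Choose $c$ so that $n^c\le N^{1/9}$. Since $P$ is convex and contains 0, all points $w_a/N^{1/4}$ lie in $P'$. For each column $b$, let $x_{i,e}=g(e,b_i)$ and let $o$ be the operator that changes $V_0$ from 1 to 0. The inequality $\Delta_o(x)\le1$ is valid for $P'$. Its slack at $w_a/N^{1/4}$ is entry $(a,b)$ of (7).

We finish with the argument of Yannakakis (1991). If the LP has $E$ inequalities, Farkas' lemma expresses the slack of each valid inequality as a non-negative combination of their $E$ slacks and the constant 1. So (7) has non-negative rank at most $E+1$, and $E\ge2^{n^c}$ for large $N$. $\square$

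## Conclusion

On reversible TNF tasks, three-dimensional potential heuristics can be approximated in polynomial time without any treewidth restriction. For integer $\rho\ge1$ and under the Unique Games Conjecture, $\alpha(d,\rho)$ is the exact threshold between tractable and NP-hard factors, for admissible heuristics of any form. Constant factors are NP-hard without reversibility or in dimension four, and no compact linear description achieves them.

These are worst-case results, and we have not evaluated the SDP experimentally. Theorem 1 gives better factors for heuristics of small spread, also on irreversible tasks. It would be useful to know how small the spread of good heuristics is in common benchmarks.
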